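# Learning Mixtures of Sign-Symmetric Distributions without Independence or Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixtures of $k$ distributions on $\mathbb R^d$, each of which is unchanged when any coordinate is reflected about its center. The components are otherwise arbitrary. They may have different unknown shapes, dependent coordinates and no finite moments.

We prove that such a mixture is identifiable as soon as every two centers differ in $C\log k$ coordinates, by however little. Fewer than $\log_2k$ coordinates do not suffice. For mixtures of product distributions the corresponding number is $2k-1$.

Under the same condition, and for every fixed $k$, we recover the centers in time polynomial in the dimension, the scale of the data, and the inverses of the accuracy, the smallest weight and the coordinate gaps. The exponent is $2^{O(k)}$. It drops to the optimal order $O(k)$ when the centers differ in $Ck$ coordinates. Given a quantile bound on the tails, we can also estimate the mean of any bounded Lipschitz function under each component. Finally, we extend identifiability to every known compact group of orthogonal symmetries, among mixtures whose center differences have orbits of size at least $\mathrm{poly}(k)$.

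## 1. Introduction

In a mixture model, a sample point is produced by choosing an index $a\in\{1,\dots,k\}$ with probability $w_a$ and then drawing from a distribution $D_a$ on $\mathbb R^d$. The index is hidden, and the task is to recover the $D_a$. This is impossible without some assumption on the components, and one would like that assumption to be as weak as possible.

Dasgupta, Hopcroft, Kleinberg and Sandler [8] showed that moments can be dispensed with. Their components have independent, symmetric, unimodal coordinates, and their centers are far apart relative to the median radius. Their general algorithm takes exponential time, and Chaudhuri and Rao [7] later gave a polynomial one for separated product distributions.

Separation has since been removed in other models. Moitra and Valiant [16] did so for Gaussians, and Belkin and Sinha [3] for parametric families described by their moments. Kalavasis, Kothari, Li and Zampetakis [13] allow infinite variance and need no separation, for translates of one known distribution with a slowly decaying Fourier transform.

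When the shapes are unknown, the standard assumption is independence of the coordinates [1, 10]. In the worst case it takes $2k-1$ coordinates that distinguish the components to identify such a mixture; see [9], which also gives near-optimal algorithms. Symmetry has been used in place of independence for two or three components on the line, all with the same shape [5, 6, 12].

**The Present Work: Symmetry in Place of Independence.** We keep the symmetry assumed in [8] and drop independence, unimodality and the requirement that the centers be far apart. Three questions arise.

- When does the mixture determine its components?
- Can they be learned in polynomial time?
- Which other symmetries have the same effect?

The answer to the first is governed by the number of coordinates in which the centers differ, and the threshold is of order $\log k$. In this sense symmetry is exponentially more informative than independence.

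**Notation.** Throughout, $k\ge2$. We index components by $a,b$ and coordinates by $j$. The coordinatewise product is $s\circ t$, and $\langle\cdot,\cdot\rangle_P$ is the inner product restricted to a set $P$ of coordinates. Unmarked norms are Euclidean, and $C$ denotes a sufficiently large absolute constant. Running time counts real arithmetic operations and evaluations of elementary functions.

**Definition 1.** *The law of $X$ is* symmetric about $\mu$ *if $\xi=X-\mu$ has the same law as $s\circ\xi$ for every $s\in\{\pm1\}^d$. It has* radius at most $R$ *if $\Pr[\|\xi\|\le R]\ge3/4$.*

Examples include all the distributions of [8], elliptical laws with diagonal scatter, and any vector whose signs are fair coins independent of its magnitudes. The magnitudes may depend on one another in any way. Every such distribution has a finite radius. Under the coordinatewise tail condition $\Pr[|\xi_j|\ge\alpha R_0]\le1/(2\alpha)$ of [8], a union bound gives $R\le2d^{3/2}R_0$.

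Each $D_a$ is symmetric about $\mu_a$, has radius at most $R$, and has weight $w_a\ge w>0$. We let $B\ge R$ bound every $\|\mu_a\|_\infty$. The algorithms are given $k$ and these bounds, as well as the gap $\gamma$ defined next.

**Separation Conditions.** We count coordinates rather than measure distance.

**Definition 2.** *The centers are* $(m,\gamma)$-spread *if every two of them differ by at least $\gamma$ in at least $m$ coordinates.*

These coordinates are unknown and may depend on the pair. We take $\gamma\le R$, and $\gamma/R$ may be arbitrarily small. Put
$$m_0=\lceil3\log_2(2k)\rceil .$$

Being spread follows from the slope condition of [8]. Indeed, if $\|v\|/\|v\|_\infty\ge h$, then at least $h^2/2$ coordinates of $v$ have size at least $\|v\|/\sqrt{2d}$.

**Overview of Results.** The components may overlap almost completely, so accurate clustering need not be possible. We recover the components themselves.

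- *Identifiability.* If every two centers differ in $12m_0$ coordinates, the mixture has no other representation with at most $k$ symmetric components. It also suffices to have $2\lceil\log_2k\rceil+1$ coordinates in each of which all the centers differ (Theorem 3.5). Fewer than $\log_2k$ such coordinates do not even determine the centers (Theorem 4.1).
- *Centers.* If the centers are $(12m_0,\gamma)$-spread, we find them to accuracy $\varepsilon$ in time
$$\mathrm{poly}(d,1/w,B/\varepsilon)\cdot(kR/\gamma)^{2^{O(k)}}.$$
For $(36k,\gamma)$-spread centers the exponent is $O(k)$ (Theorem 3.4), which is the best possible order (Lemma 4.2).
- *Components.* Given also a radius containing all but $\varepsilon$ of each component, we estimate $w_a\mathbf E_{D_a}f$ to within $O(\varepsilon)$ for any bounded Lipschitz $f$, in polynomial time for fixed $k$ (Theorem 2.4). A supervised algorithm that uses its labels only through such averages can therefore be run without labels.
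- *Other groups.* For any known compact group of orthogonal maps, mixtures whose center differences have orbits of size at least $(16k)^{12}$ are identifiable within that class. Size $k-1$ is not enough in general (Theorem 5.1).

These results do not retain the nearly linear sample size of [8].

The idea is the following. Reflecting the sample in a coordinate hyperplane moves each component by a translation and leaves its shape unchanged. One mixture thus yields $2^d$ mixtures of the same $k$ shapes. At each frequency, their Fourier transforms form a tensor of rank at most $k$. The factors depend only on the centers, and the unknown shapes enter only through $k$ scalars.

At a high random frequency, each coordinate in which two centers differ halves the expected squared inner product of their factors. This is the source of $\log k$. The scalars may vanish at high frequencies, so we use Turán's inequality to carry the linear independence back to low frequencies, where they cannot.

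Several ingredients have precedents. Random partitions of the coordinates are used in [2, 8], Kruskal's theorem in [1], and tensors of Fourier coefficients in [11]. Estimation from the fact that a symmetric law has a real Fourier transform appears in [6]. Unknown shapes observed at several shifts appear in mixtures of regressions [14]. Sign symmetry without independence is used for robust estimation of a single center in [18].

## 2. Unmixing with known centers

Let $\xi_a$ be a sample of $D_a$ minus its center, and put $c_a(t)=w_a\mathbf E\,e^{i\langle t,\xi_a\rangle}$. The function $c_a$ and the point $\mu_a$ together determine $w_a$ and $D_a$. From now on $X$ denotes a sample from the mixture.

**Lemma 2.1.** *We have $c_a(t)=w_a\mathbf E\prod_j\cos(t_j\xi_{aj})$. For every $s\in\{\pm1\}^d$,*
$$\mathbf E\,e^{i\langle s\circ t,X\rangle}=\sum_ac_a(t)\,e^{i\langle s\circ t,\mu_a\rangle}.\tag{1}$$
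*If $\|t\|_\infty\le1/(2R)$, then $c_a(t)\ge w_a/3$.*

*Proof.* Averaging over the signs of $\xi_a$ gives the product formula. It shows that $c_a(s\circ t)=c_a(t)$, which gives (1). When $\|\xi_a\|\le R$, the product is at least $1-\frac12\sum_jt_j^2\xi_{aj}^2\ge\frac78$. Hence $c_a(t)/w_a\ge\frac34\cdot\frac78-\frac14>\frac13$. ■

For a set $P$ of coordinates, consider the functions $s\mapsto e^{i\langle s\circ t,\mu_a\rangle_P}$ under the uniform measure on $\{\pm1\}^P$. Their Gram matrix is
$$\Gamma_P(t)_{ab}=\prod_{j\in P}\cos\big(t_j(\mu_{aj}-\mu_{bj})\big).$$
This is also the Gram matrix of the unit vectors $v_a=\bigotimes_{j\in P}(\cos t_j\mu_{aj},\,\sin t_j\mu_{aj})$.

Adding coordinates to $P$ multiplies $\Gamma_P$ entrywise by a positive semidefinite matrix with unit diagonal. By the Schur product theorem, this cannot decrease the least eigenvalue $\lambda_{\min}(\Gamma_P)$.

We use Nazarov's form of Turán's inequality [17]. Let $p(x)=\sum_{l=1}^N\alpha_le^{i\omega_lx}$ with real $\omega_l$, let $J$ be an interval, and let $A\subseteq J$ have positive measure. Then
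$$\max_J|p|\le(C_0|J|/|A|)^{N-1}\sup_A|p|,$$
where $C_0\ge1$ is absolute. In particular, for $0<\theta<1$,
$$\big|\{x\in J:\ |p(x)|<\theta^{N-1}\max_J|p|\}\big|\le C_0\theta|J|.\tag{2}$$

**Lemma 2.2.** *Suppose the centers restricted to $P$ are $(m,\gamma)$-spread, with $m\ge\min(m_0,k-1)$. Let the $t_j$ be independent, with densities at most $\rho$ and $\mathbf E|t_j|\le T$, where $T\ge\max(1/\gamma,1/\rho)$. For $0<\delta<1/2$, with probability at least $1-\delta$,*
$$\lambda_{\min}(\Gamma_P(t))\ge\Big(\frac{\delta}{k\rho T}\Big)^{\kappa}.$$
*Here $\kappa=O(k)$ if $m\ge k-1$, and $\kappa=2^{O(k)}$ otherwise.*

*Proof.* Keep $\min(m,k-1)$ of the distinguishing coordinates for each pair and discard the rest, so that $|P|\le k^3$. Put
$$L=\frac{50k^3T}{\delta},\qquad J=[-L,L],\qquad\theta=\frac{\delta}{4C_0k^3\rho L}.$$
Then $\theta\ge(\delta/k\rho T)^{O(1)}$. By Markov's inequality, all $t_j$ with $j\in P$ lie in $J$, except with probability $\delta/50$. A given $t_j$ falls in a given exceptional set (2) with probability at most $\delta/(2k^3)$. We will exclude at most $k^3$ such events.

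*Case $m\ge k-1$.* Fix $a$. Greedily choose distinct coordinates $j(b)$, for $b\ne a$, such that $\mu_a$ and $\mu_b$ differ by at least $\gamma$ in coordinate $j(b)$. For $j=j(b)$, the function $\sin(x(\mu_{aj}-\mu_{bj}))$ has two exponential terms and maximum $1$ on $J$. By (2), we may assume that its absolute value at $t_j$ is at least $\theta$.

Form a tensor product of unit vectors. In coordinate $j(b)$ take a vector orthogonal to the factor of $v_b$, and elsewhere take the factor of $v_a$. This product is orthogonal to every $v_b$ with $b\ne a$. Its inner product with $v_a$ has absolute value at least $\theta^{k-1}$.

Doing this for every $a$ gives $\|\sum_ax_av_a\|\ge\theta^{k-1}\max_a|x_a|$ for all $x$. Thus $\lambda_{\min}\ge\theta^{2k-2}/k$.

*Case $m_0\le m<k-1$.* We first find one good frequency. For $x$ uniform on $J$ and $|\Delta|\ge\gamma$,
$$\mathbf E\cos^2(x\Delta)\le\frac12+\frac1{4L\gamma}\le0.505.$$
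So for $t'$ uniform on $J^P$,
$$\mathbf E\|\Gamma_P(t')-I\|_F^2\le k^2(0.505)^{m_0}\le\tfrac14 .$$
Hence $\det\Gamma_P\ge2^{-k}$ at some point of $J^P$.

Next, view $\det\Gamma_P$ as a function of a single $t_j$. The term of a permutation $\pi$ has frequencies $\sum_a\pm(\mu_{aj}-\mu_{\pi(a)j})$. Each of these equals $\sum_an_a\mu_{aj}$ for some $n\in\{0,\pm2\}^k$. The determinant is therefore an exponential sum with at most $3^k$ terms.

Reveal the $t_j$ one at a time. Let $M_l$ be the maximum of the determinant when the first $l$ variables have their revealed values and the rest range over $J$. At step $l$, freeze the variables after the $l$th at a point where $M_{l-1}$ is attained. What remains is an exponential sum in the $l$th variable, with maximum $M_{l-1}$ on $J$. By (2), we may assume $M_l\ge\theta^{3^k}M_{l-1}$.

It follows that $\det\Gamma_P(t)\ge2^{-k}\theta^{k^33^k}$. All eigenvalues are at most $k$, so $\lambda_{\min}\ge k^{1-k}\det\Gamma_P(t)$. ■

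Call a coordinate *separating* if the centers take $k$ distinct values in it.

**Lemma 2.3.** *The matrix $\Gamma_P(t)$ is nonsingular for almost every $t$ if every two centers differ in $m_0$ coordinates of $P$. The same holds if $P$ contains $\lceil\log_2k\rceil$ separating coordinates.*

*Proof.* In the first case the determinant is analytic in $t$, and it is not identically zero by Lemma 2.2.

For the second case we use induction on $r$. The claim is that for at most $2^r$ centers and $r$ separating coordinates, the vectors $\bigotimes_j(e^{it_j\mu_{aj}},e^{-it_j\mu_{aj}})$ are independent for almost every $t$. This is trivial for $r=0$.

For $r\ge1$, choose a number $c$, different from every $\mu_{ar}$, with at most $2^{r-1}$ of these values on each side. Fix $t_1,\dots,t_{r-1}$ so that the products of the first $r-1$ factors are independent on each side.

An invertible diagonal map, common to all $a$, turns the last factor into $(e^{it_r(\mu_{ar}-c)},e^{-it_r(\mu_{ar}-c)})$. Put $t_r=-iy$ and let $y\to\infty$. After normalization, this factor tends to $(1,0)$ on one side of $c$ and to $(0,1)$ on the other. The limiting vectors are independent. So some maximal minor of the original vectors is a nonzero entire function of $t$, and it is nonzero for almost every real $t$. ■

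We can now take expectations under a single component. The choice $f=1$ below gives the weights.

**Theorem 2.4.** *Suppose the centers are $(m,\gamma)$-spread with $m\ge\min(m_0,k-1)$, and let $\kappa$ be as in Lemma 2.2. Let $0<\varepsilon\le1/4$, and suppose each $D_a$ has mass at least $1-\varepsilon$ within a known distance $R'\ge\gamma$ of its center. Let $f:\mathbb R^d\to[-1,1]$ be $(\Lambda/R')$-Lipschitz, where $\Lambda\ge1$. Put*
$$Q=\big(k\Lambda R'/(\varepsilon\gamma)\big)^{Ck^3\kappa}.$$
*Given the centers to within $R'/Q$, one can estimate every $w_a\mathbf E_{D_a}f$ to within $8\varepsilon$, with probability $0.9$. This takes $Q\cdot\mathrm{poly}(d)$ samples, operations and evaluations of $f$.*

*Proof.* Rescale so that $R'=1$. The given points $\hat\mu_b$ are $(m,\gamma/2)$-spread. Choose a set $P$ of $n\le k^3$ coordinates on which they are $(\min(m,k-1),\gamma/2)$-spread. Write $x=(y,z)$, where $y$ is the part in $P$. In this proof the centers are restricted to $P$. Fix $a$.

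*Smoothing.* Let $U$ be the cube of side $6$ centered at $\hat\mu_a$. Let $\eta=\varepsilon/(2\Lambda\sqrt n)$ and $Z\sim N(0,I_n)$, and define
$$f_0(y,z)=\mathbf E_Z\big[f(y+\eta Z,z)\,\mathbf 1_U(y+\eta Z)\big].$$
Then $|f_0|\le1$. If $\|y-\mu_a\|\le1$, then $|f_0-f|\le\Lambda\eta\sqrt n+\eta^2n\le\varepsilon$. Hence $|\mathbf E_{D_a}(f_0-f)|\le3\varepsilon$.

Let $y'$ be uniform on $U$, let $t\sim N(0,\eta^{-2}I_n)$, and put $M=6^n(2\pi\eta^2)^{-n/2}\ge1$. Writing the Gaussian density as a Fourier integral gives
$$f_0(y,z)=M\,\mathbf E_{y',t}\big[f(y',z)e^{i\langle t,y-y'\rangle}\big].$$
Therefore
$$w_a\mathbf E_{D_a}f_0=M\,\mathbf E_{y',t}\big[q_a\,e^{i\langle t,\mu_a-y'\rangle}\big],\qquad q_b=w_b\mathbf E_{D_b}\big[f(y',z)e^{i\langle t,y-\mu_b\rangle}\big].\tag{3}$$
Note that $\sum_b|q_b|\le1$.

*Solving for $q$.* Reflections in the coordinates of $P$ leave $z$ unchanged. So, as in (1), for every fixed $y'$ and $t$,
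$$\mathbf E_{X=(y,z)}\big[f(y',z)e^{i\langle s\circ t,y\rangle}\big]=\sum_bq_b\,e^{i\langle s\circ t,\mu_b\rangle}\qquad(s\in\{\pm1\}^P).\tag{4}$$

Apply Lemma 2.2 to the $\hat\mu_b$, with $\delta=\varepsilon/M$, $\rho=1$ and $T=\max(1/\eta,2/\gamma)$. Let $\lambda\le1$ be the resulting bound. Call $t$ good if this bound holds and $\|t\|\le\sqrt n/(\eta\delta)$. This property can be checked, and it fails with probability at most $2\delta$.

For good $t$, estimate the $2^n$ left sides of (4) to within $\delta\sqrt\lambda/2$. Then solve (4) by least squares, with $\hat\mu_b$ in place of $\mu_b$. The replacement changes each right side by at most $\|t\|/Q$, which is at most $\delta\sqrt\lambda/2$ for large $C$. We thus obtain $q_a$ to within $\delta$, and the integrand in (3) to within $2\delta$. For other $t$, use $0$ as the integrand.

The resulting error in (3) is at most $4\delta M=4\varepsilon$. Averaging over $O(M^2\varepsilon^{-2}\log k)$ draws of $(y',t)$ adds at most $\varepsilon$, for a total of $8\varepsilon$. Hoeffding's inequality and a union bound make all the estimates valid at once. Finally, $2^n$, $M$, $1/\delta$ and $1/\lambda$ are each at most $(k\Lambda/\varepsilon\gamma)^{O(k^3\kappa)}$, which gives the stated cost. ■

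## 3. Algorithm for learning mixtures

To find the centers, we split the coordinates into three parts $P_1,P_2,P_3$ and read (1) as a three-way tensor. The function $\operatorname{cas}x=\cos x+\sin x$ keeps this tensor real. For sign vectors $s^p\in\{\pm1\}^{P_p}$, define
$$\mathcal T(s^1,s^2,s^3)=\mathbf E\prod_{p=1}^3\operatorname{cas}\langle s^p\circ t,X\rangle_{P_p},\qquad u_a^p(s)=\operatorname{cas}\langle s\circ t,\mu_a\rangle_{P_p}.$$
Each entry of $\mathcal T$ is the mean of a bounded function, so it can be estimated whatever the tails are.

**Algorithm 1**

*Input:* samples from the mixture, and an integer $n$.

*Output:* estimates $\hat\mu_1,\dots,\hat\mu_k$.

1. Assign each coordinate independently and uniformly to $P_1$, $P_2$ or $P_3$. Draw each $t_j$ independently and uniformly from $[0,1/(2R)]$.
2. For each $p$, draw a list $S_p$ of $n$ independent uniform sign vectors on $P_p$.
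3. Estimate $\mathcal T$ on $S_1\times S_2\times S_3$, and decompose it into $k$ rank-one terms.
4. Form the $n\times k$ matrix of the first factors of these terms, scaled to unit length. Let $g_a$ be row $a$ of its pseudoinverse. For $j\notin P_1$, estimate
$$\Psi_{aj}=\sum_{s\in S_1}g_a(s)\,\mathbf E\big[\operatorname{cas}\langle s\circ t,X\rangle_{P_1}\,e^{iX_j/(2B)}\big],$$
and set $\hat\mu_{aj}=2B\arctan(\operatorname{Im}\Psi_{aj}/\operatorname{Re}\Psi_{aj})$.
5. For $j\in P_1$, do the same with the second factors, $S_2$ and $P_2$.

### 3.1. Algorithm analysis

We use two known facts about a tensor $\sum_{a=1}^k\beta_a\,x_a\otimes y_a\otimes z_a$ with real unit factors and nonzero $\beta_a$.

- *Uniqueness* [15]. Suppose the $x_a$ are independent, the $y_a$ are independent, and no two $z_a$ are parallel. Then there is no other decomposition into at most $k$ rank-one terms.
- *Stable recovery* (Jennrich's algorithm; see [4]). Suppose the three $n\times k$ factor matrices have $k$th singular value at least $\sigma$, and $\sigma\le|\beta_a|\le1/\sigma$. Let $0<\zeta<1$. Given the entries to within $(\sigma\zeta/n)^C$, a randomized algorithm finds all the terms to within $\zeta$, with probability $0.99$, in time $\mathrm{poly}(n,1/\sigma,1/\zeta)$.

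**Lemma 3.1.** *We have $\mathcal T=\sum_ac_a(t)\,u_a^1\otimes u_a^2\otimes u_a^3$. Under the uniform measure on signs, the Gram matrix of $u_1^p,\dots,u_k^p$ is $\Gamma_{P_p}(t)$.*

*Proof.* Use the identity $\operatorname{cas}(\alpha+\beta)=\operatorname{cas}\alpha\cos\beta+\operatorname{cas}(-\alpha)\sin\beta$. Under $D_a$, averaging over the signs of $\xi_a$ in $P_p$ turns the $p$th factor into $u_a^p(s^p)\prod_{j\in P_p}\cos(t_j\xi_{aj})$. The three parts can be averaged independently, so Lemma 2.1 gives the first claim.

For the second, average $\operatorname{cas}\alpha\operatorname{cas}\beta=\cos(\alpha-\beta)+\sin(\alpha+\beta)$ over $s$. The sine term is odd in $s$ and vanishes. ■

**Coordinate partitioning.** Each part must receive enough coordinates for every pair of centers.

**Lemma 3.2.** *Let $m\ge m_0$, and suppose the centers are $(12m,\gamma)$-spread. With probability $0.99$, they are $(m,\gamma)$-spread on each part.*

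*Proof.* By Hoeffding's inequality, a given part receives fewer than $m$ of $12m$ given coordinates with probability at most $e^{-3m/2}\le(2k)^{-6}$. There are $3\binom k2$ such events. ■

**Analysis: Reading off the centers.** The remaining steps depend on the centers only through $B$ and the three least eigenvalues.

**Lemma 3.3.** *Suppose $\lambda_{\min}(\Gamma_{P_p}(t))\ge\lambda>0$ for $p=1,2,3$, and take $n=\lceil Ck^2\lambda^{-2}\log k\rceil$. With probability $0.95$, steps 2–5 find all the centers to within $\varepsilon$, up to order. They use $\mathrm{poly}(d,k,1/w,1/\lambda,B/\varepsilon)$ samples and time.*

*Proof.* Regard $u_a^p$ as a vector indexed by $S_p$. Its entries have absolute value at most $\sqrt2$. By Hoeffding's inequality, with probability $0.99$ the Gram matrix of the vectors $n^{-1/2}u_a^p$ is entrywise within $\lambda/(2k)$ of $\Gamma_{P_p}(t)$, for each $p$.

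These vectors then have squared lengths in $[1/2,3/2]$. Once they are scaled to unit length, their matrix has $k$th singular value at least $\sqrt{\lambda/3}$. By Lemmas 2.1 and 3.1, the tensor $n^{-3/2}\mathcal T$ has these unit factors and coefficients in $[w/9,2]$. Stable recovery gives the factors of each term, up to sign, to any inverse polynomial accuracy at polynomial cost.

Suppose first that everything is exact. Then $\sum_sg_a(s)u_b^1(s)$ equals $\pm\|u_a^1\|$ for $b=a$, and $0$ otherwise. Let $t'$ agree with $t$ on $P_1$, equal $1/(2B)$ in coordinate $j$, and vanish elsewhere. The averaging in Lemma 3.1 shows that the expectation in step 4 is
$$\sum_bc_b(t')\,u_b^1(s)\,e^{i\mu_{bj}/(2B)}.$$
Hence
$$\Psi_{aj}=\pm\|u_a^1\|\,c_a(t')\,e^{i\mu_{aj}/(2B)}.$$
Here $\|u_a^1\|\ge1$, $c_a(t')\ge w/3$ and $|\mu_{aj}/(2B)|\le1/2$. So $|\operatorname{Re}\Psi_{aj}|\ge w/4$, and step 4 returns $\mu_{aj}$.

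Near the exact factor matrix, the pseudoinverse is $O(1/\lambda)$-Lipschitz. A small error $\zeta$ in $\Psi_{aj}$ changes $\hat\mu_{aj}$ by $O(B\zeta/w)$. Inverse polynomial accuracy in the factors and the expectations therefore gives each coordinate to within $\varepsilon/\sqrt d$.

Step 5 is analyzed in the same way. Both steps use the same rank-one terms, so they number the centers consistently. ■

**Theorem 3.4.** *Consider a mixture of $k$ symmetric distributions with parameters $w,R,B$, whose centers are $(12m_0,\gamma)$-spread. For $0<\varepsilon\le B$, with probability $0.9$, Algorithm 1 finds all the centers to within $\varepsilon$, up to order. Its sample size and running time are at most*
$$\mathrm{poly}(d,1/w,B/\varepsilon)\cdot(kR/\gamma)^{2^{O(k)}},$$
*where the degree of the first factor is absolute. If the centers are $(36k,\gamma)$-spread, the exponent $2^{O(k)}$ can be replaced by $O(k)$.*

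*Proof.* Apply Lemma 3.2 with $m=m_0$, or with $m=3k\ge m_0$ in the second case. Apply Lemma 2.2 to each part, with $\rho=2R$, $T=1/\gamma$ and $\delta=0.01$. With probability $0.96$, the hypothesis of Lemma 3.3 holds for $\lambda=(\gamma/(200kR))^\kappa$. ■

Running the algorithm to accuracy $R'/Q$ supplies the input for Theorem 2.4. For fixed $k$, the two theorems together give expectations under each component in polynomial time, from unlabeled samples.

**Analysis: Uniqueness.** The next result needs no quantitative bounds, and it places no condition on the centers of the competing representation.

**Theorem 3.5.** *Consider a mixture of $k$ symmetric distributions with positive weights. Suppose that every two centers differ in at least $12m_0$ coordinates, or that there are $2\lceil\log_2k\rceil+1$ separating coordinates. Then every representation of it as a mixture of at most $k$ symmetric distributions has the same weights and components, up to order.*

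*Proof.* There is a partition for which $\Gamma_{P_1}(t)$ and $\Gamma_{P_2}(t)$ are nonsingular almost everywhere, and every two centers differ somewhere in $P_3$. In the first case this follows from Lemmas 3.2 and 2.3. In the second, give $\lceil\log_2k\rceil$ separating coordinates to each of $P_1$ and $P_2$, give all other coordinates to $P_3$, and use Lemma 2.3.

Choose $t$ with nonzero entries at which both matrices are nonsingular. Take it so small that, in both representations, all coefficients $c_a(t)$ are positive and all centers satisfy $\sum_j|t_j\mu_j|<\pi/4$. For $u(s)=\operatorname{cas}\langle s\circ t,\mu\rangle_P$ we have
$$\frac{u(s)-u(-s)}{u(s)+u(-s)}=\tan\langle s\circ t,\mu\rangle_P .$$
So the line spanned by $u$ determines $\mu$ on $P$. In particular, no two of the $u_a^3$ are parallel.

By Lemma 3.1, each representation decomposes $\mathcal T$ into at most $k$ rank-one terms. By uniqueness the terms agree, and hence so do the centers.

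Now (1) and Lemma 2.3 show that the two sets of functions $c_a$ agree almost everywhere. They are continuous, so they agree everywhere. The weights and components therefore agree. ■

### 3.2. Large separation between centers

When the centers are far apart relative to $R$, the algorithm is polynomial in $k$ as well. The accuracy is still arbitrary, although a quarter of each component may lie among the others.

**Theorem 3.6.** *Suppose that $\sum_j\min\big(1,(\mu_{aj}-\mu_{bj})^2/R^2\big)\ge C\ln k$ for all $a\ne b$. Then, with probability $0.9$, Algorithm 1 finds the centers to within $\varepsilon$ using $\mathrm{poly}(d,k,1/w,B/\varepsilon)$ samples and time.*

*Proof.* For $t_j$ as in step 1 and $x=\Delta/R$,
$$\mathbf E\cos^2(t_j\Delta)=\frac12+\frac{\sin x}{2x}\le1-\frac{\min(1,x^2)}{15}.$$
Each coordinate joins $P_p$ with probability $1/3$, so $\mathbf E\,\Gamma_{P_p}(t)_{ab}^2\le k^{-C/45}$ for $a\ne b$. By Markov's inequality, with probability $0.99$ all three matrices are within $1/2$ of the identity in Frobenius norm. Apply Lemma 3.3 with $\lambda=1/2$. ■

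## 4. Minimal separation results

We first show that the number of separating coordinates in Theorem 3.5 is optimal up to a factor of about two.

**Theorem 4.1.** *Let $1\le m<\log_2k$ and $d\ge m$. Some distribution on $\mathbb R^d$ has two representations as a mixture of $k$ symmetric densities, each with $m$ separating coordinates, whose sets of centers are different.*

*Proof.* It suffices to take $d=m$, since further coordinates can be filled with independent Gaussian noise. Let $N=2^m<k$, and define
$$V_\mu(t)=\bigotimes_{j=1}^m\Big(\cos t_j\mu_j,\ \frac{\sin t_j\mu_j}{t_j}\Big)\in\mathbb R^N .$$
This vector is smooth in $t$ and even in each $t_j$, and $V_\mu(0)=\bigotimes_j(1,\mu_j)$.

The vectors $V_\mu(0)$ for $\mu\in\{0,1\}^m$ form a basis. Perturb these points to $\nu_1,\dots,\nu_N$, keeping a basis, so that their values are distinct in every coordinate.

On a small cube about $t=0$, the vectors $V_{\nu_l}(t)$ remain a basis. For any $\mu$ we can write $V_\mu(t)=\sum_lr_l(t)V_{\nu_l}(t)$ there, with $r_l$ real, smooth and even in each variable. Pairing with $\bigotimes_j(1,it_j)$ gives
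$$e^{i\langle t,\mu\rangle}=\sum_lr_l(t)\,e^{i\langle t,\nu_l\rangle}.$$

Let $\phi$ be a probability density, symmetric about $0$, whose Fourier transform is smooth and supported inside this cube. A normalized product of squared Fourier transforms of narrow even bump functions will do. Multiply the last identity by $\hat\phi$ and invert. This writes $\phi(x-\mu)$ as a sum of $N$ real integrable functions, symmetric about $\nu_1,\dots,\nu_N$ respectively.

Choose disjoint sets $A$ and $A'$ of $k-N$ points each, with all coordinate values distinct from one another and from those of the $\nu_l$. Then
$$\sum_{\mu\in A}\phi(x-\mu)-\sum_{\mu\in A'}\phi(x-\mu)=\sum_lh_l(x-\nu_l),$$
where each $h_l$ is integrable and symmetric about $0$. Splitting $h_l$ into positive and negative parts gives
$$\sum_{\mu\in A}\phi(x-\mu)+\sum_l(h_l^-+\phi)(x-\nu_l)=\sum_{\mu\in A'}\phi(x-\mu)+\sum_l(h_l^++\phi)(x-\nu_l).$$
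After division by the total mass, the two sides are the required representations. ■

The exponent $O(k)$ in Theorem 3.4 is needed even for Gaussians. This is the usual moment-matching obstruction [16].

**Lemma 4.2.** *Fix $k$ and $d=36k$. There are bounds $w,R,B$, depending only on $k$, under which finding $(36k,\gamma)$-spread centers to within $\gamma/3$ requires $\Omega_k(\gamma^{1-2k})$ samples as $\gamma\to0$.*

*Proof.* For $0\le l\le2k-1$, give the Gaussian $N(l\gamma\mathbf 1,I)$ the weight $\binom{2k-1}{l}2^{2-2k}$. The even $l$ form one mixture and the odd $l$ form another. Both are $(36k,\gamma)$-spread, and their sets of centers are at least $\gamma$ apart.

The difference of their densities is a multiple of a finite difference of the Gaussian density, of order $2k-1$ and step $\gamma\mathbf 1$. Its $L_1$ norm is $O_k(\gamma^{2k-1})$. So $\Omega_k(\gamma^{1-2k})$ samples are needed to tell the mixtures apart. ■

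## 5. Other symmetry groups

Let $G$ be a known compact group of orthogonal maps of $\mathbb R^d$. Call the law of $X$ *$G$-symmetric about $\mu$* if the law of $X-\mu$ is invariant under $G$. A vector fixed by $G$ can be absorbed into the noise, so we take all centers orthogonal to such vectors.

Write $o(v)$ for the size of the orbit of $v$, which may be infinite. For sign changes, $o(v)=2^m$ when $v$ has $m$ nonzero coordinates. The threshold $\log k$ thus corresponds to orbits of size polynomial in $k$, and in that form it holds for every group.

**Theorem 5.1.** *(a) Let $K=(16k)^{12}$. Consider two mixtures, each of at most $k$ $G$-symmetric distributions with positive weights. Suppose that in each of them $o(\mu_a-\mu_b)\ge K$ for all $a\ne b$. If the mixtures have the same law, then they have the same weights and components, up to order.*

*(b) If $|G|<k$, then for any $k$ distinct centers there are two different mixtures of $G$-symmetric distributions with these centers and the same law.*

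*Proof.* (a) Let $Z$ be the union of the two sets of centers. For each mixture, and every $g\in G$,
$$\mathbf E\,e^{i\langle gt,X\rangle}=\sum_{\mu\in Z}c_\mu(t)\,e^{i\langle gt,\mu\rangle},$$
where $c_\mu=0$ if $\mu$ is not one of its centers. Under Haar measure, the functions $g\mapsto e^{i\langle gt,\mu\rangle}$ have Gram matrix
$$\Gamma(t)_{\mu\nu}=\mathbf E_g\,e^{i\langle t,g(\mu-\nu)\rangle}.$$
It suffices to find one $t$ at which $\Gamma(t)$ is nonsingular. By analyticity it is then nonsingular almost everywhere, so the two mixtures have the same continuous functions $c_\mu$.

Call distinct $\mu,\nu\in Z$ *near* if $o(\mu-\nu)<\sqrt K$. Note that $o(v+v')\le o(v)o(v')$. If one point were near two others, all three differences would have orbits smaller than $K$. This is impossible, since two of the three points belong to the same mixture. So the near pairs are disjoint, and there are at most $k$ of them.

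Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ keeps the diagonal and the entries of near pairs. Draw $t\sim N(0,T^2I)$ and let $T\to\infty$. For $v=\mu-\nu$,
$$|\Gamma_{\mu\nu}|^2=\mathbf E_{g,h}\cos\langle t,gv-hv\rangle,\qquad\mathbf E_t|\Gamma_{\mu\nu}|^2\longrightarrow\Pr_{g,h}[gv=hv]=\frac1{o(v)}.$$
Hence $\mathbf E\|\Gamma''\|_F^2\le4k^2/\sqrt K$ for large $T$. By Markov's inequality, $\|\Gamma''\|_F\le1/(1024k^2)$ with probability at least $3/4$.

Now take a near pair, and put $\theta=1/(8k)$. The orbit of $v$ is finite and has at least two points. So at least half of the ordered pairs of orbit points consist of distinct points. For each such pair $(gv,hv)$, the phase $\langle t,gv-hv\rangle$ becomes uniform modulo $2\pi$. Thus, for large $T$,
$$\Pr\big[1-\cos\langle t,gv-hv\rangle<\theta^2\big]\le\theta .$$
By Markov's inequality, except with probability $2\theta$, this event occurs for at most half of these pairs. In that case $1-|\Gamma_{\mu\nu}|^2\ge\theta^2/4$, and so $1-|\Gamma_{\mu\nu}|\ge\theta^2/8$.

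With probability at least $3/4$ this holds for all near pairs, which gives $\lambda_{\min}(\Gamma')\ge1/(512k^2)$. Both bounds hold at some $t$, and there $\Gamma(t)$ is nonsingular.

(b) The finitely supported signed measures on $\mathbb R^d$ form an integral domain under convolution, and $G$ acts on it by automorphisms. By Artin's theorem, its field of fractions has degree at most $|G|<k$ over the fixed field. The point masses $\delta_{\mu_1},\dots,\delta_{\mu_k}$ are therefore linearly dependent over the fixed field.

Clear denominators by multiplying by all their conjugates. This gives invariant signed measures $h_a$, not all zero, with $\sum_a\delta_{\mu_a}*h_a=0$. Then
$$\sum_a\delta_{\mu_a}*(h_a^++\delta_0)=\sum_a\delta_{\mu_a}*(h_a^-+\delta_0).$$
Normalizing the two sides gives the two mixtures. ■

For example, part (a) covers $k$ signals, each observed in its own arbitrary cyclically stationary noise, provided every difference of two signals has least period at least $K$. Part (b), applied to the rotations of a regular $(k-1)$-gon, shows that orbits of size $k-1$ do not suffice.

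## 6. Conclusions and Open Problems

Sign symmetry identifies a mixture from logarithmically many distinguishing coordinates, and makes it learnable in polynomial time for fixed $k$. Several questions remain.

The exponent $2^{O(k)}$ comes from treating a determinant as an arbitrary exponential sum. We do not know whether it can be made polynomial in $k$ with only $O(\log k)$ distinguishing coordinates. The exact number of separating coordinates needed is also open. It lies between $\lceil\log_2k\rceil$ and $2\lceil\log_2k\rceil+1$.

For general groups we have proved identifiability only. An efficient algorithm for cyclic shifts would need a substitute for the partition of the coordinates. Finally, our axes of symmetry are known, and it would be interesting to learn them together with the centers.

## References

[1] E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 37, 2009.

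[2] A. Anandkumar, D. Hsu and S. Kakade. A method of moments for mixture models and hidden Markov models. In *COLT*, 2012.

[3] M. Belkin and K. Sinha. Polynomial learning of distribution families. In *FOCS*, 2010.

[4] A. Bhaskara, M. Charikar, A. Moitra and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. In *STOC*, 2014.

[5] L. Bordes, S. Mottelet and P. Vandekerkhove. Semiparametric estimation of a two-component mixture model. *Ann. Statist.*, 34, 2006.

[6] C. Butucea and P. Vandekerkhove. Semiparametric mixtures of symmetric distributions. arXiv:1111.2247, 2011.

[7] K. Chaudhuri and S. Rao. Beyond Gaussians: spectral methods for learning mixtures of heavy-tailed product distributions. In *COLT*, 2008.

[8] A. Dasgupta, J. Hopcroft, J. Kleinberg and M. Sandler. On learning mixtures of heavy-tailed distributions. In *FOCS*, 2005.

[9] S. Gordon, E. Jahn, B. Mazaheri, Y. Rabani and L. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993, 2023.

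[10] P. Hall and X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.*, 31, 2003.

[11] Q. Huang and S. Kakade. Super-resolution off the grid. In *NIPS*, 2015.

[12] D. Hunter, S. Wang and T. Hettmansperger. Inference for mixtures of symmetric distributions. *Ann. Statist.*, 35, 2007.

[13] A. Kalavasis, P. Kothari, S. Li and M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157, 2026.

[14] Y. Kitamura and L. Laage. Nonparametric analysis of finite mixtures. Preprint, 2018.

[15] J. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.*, 18, 1977.

[16] A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. In *FOCS*, 2010.

[17] F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz*, 5, 1993.

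[18] G. Novikov, D. Steurer and S. Tiegel. Robust mean estimation without moments for symmetric distributions. In *NeurIPS*, 2023.
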